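# Exact Decoding via Weight Tying: Invertible Softmax Attention Is White-Box

Claude

*Autonomous unpublished manuscript*

## Abstract

White-box autoencoders pair each attention layer of the encoder with a decoder layer meant to undo it. We ask whether the encoder's attention layer has an inverse at all. The usual contraction argument cannot decide this, because dot-product attention is not Lipschitz. We prove that residual subspace self-attention with orthogonal heads is nevertheless a global diffeomorphism on $N$ tokens for every step size $0\le\kappa\le 1/(2\log N+8)$, with no restriction on dimension or token norms. The order $1/\log N$ is optimal. Orthogonality is essential: if two distinct heads of dimension at least two are not exactly orthogonal, the layer on four or more tokens is non-injective at every nonzero step size. We then classify all nondegenerate multi-head attention layers that are invertible at small steps. They are exactly those whose queries, keys and values can be tied, and whose heads interact triangularly with positive scalar self-interaction. Invertibility alone therefore forces the weight tying that white-box transformers derive from compression.

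## 1 Introduction

A representation can be decoded exactly only if the encoder never sends two inputs to the same output. For a residual layer $Z\mapsto Z+\kappa f(Z)$, one expects this whenever the step $\kappa$ is small. When $f$ is softmax attention, its derivative is unbounded, and no step is obviously small enough. We determine when such a step exists. The two closest lines of work are described here, and others in Appendix A.

**Invertibility through contraction.** A residual layer is invertible if its residual branch is a contraction (Behrmann et al., 2019). Kim et al. (2021) proved that dot-product attention has infinite Lipschitz constant. They introduced a distance-based replacement with $\ell_\infty$ Lipschitz constant $O(\log N)$. For the dot-product layer, they observed that fixed-point inversion fails numerically, and noted that their theory does not decide invertibility. Later guarantees bound the inputs or modify the layer (Vuckovic et al., 2021; Zha et al., 2021).

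**White-box autoencoders.** The CRATE architecture (Yu et al., 2023) derives attention from a compression objective. The result is multi-head subspace self-attention (MSSA), in which each head uses one matrix for its queries, keys and values. CRATE-MAE (Pai et al., 2024) reads the update $Z+\kappa\,\mathrm{MSSA}(Z)$ as a discretized flow. Reversing that flow gives its decoder update $Y-\kappa\,\mathrm{MSSA}(Y)$. This is a first-order approximation of an inverse, and the construction leaves open whether an exact inverse exists.

**Our contributions.** First, we prove that one tied head is globally invertible up to a step size of order $1/\log N$, and locate the threshold asymptotically within a factor of four. Second, we show that several MSSA heads retain this property exactly when their subspaces are orthogonal. Third, we classify the invertible layers among all nondegenerate multi-head attention layers. To our knowledge, these are the first global invertibility results for unmodified dot-product attention outside coupling constructions.

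## 2 Approach

### 2.1 Setup and Notation

The input is $Z=[z_1,\dots,z_N]\in\mathbb R^{d\times N}$, with $N\ge2$. There are $H$ heads of dimension $p$. Head $k$ has matrices $Q_k,K_k,V_k\in\mathbb R^{p\times d}$ and $O_k\in\mathbb R^{d\times p}$. Put $A_k=Q_k^\top K_k$ and $W_k=O_kV_k$. The residual layer is

$$
F_\kappa(Z)_i=z_i+\kappa\sum_{k=1}^H W_k\,\frac{\sum_j \exp(z_i^\top A_kz_j)\,z_j}{\sum_j\exp(z_i^\top A_kz_j)}. \tag{1}
$$

Any softmax temperature is absorbed into $A_k$. On $\mathbb R^{p\times N}$, define the *tied head* and its residual layer by

$$
\mathrm{Att}(Z)_i=\frac{\sum_j \exp(z_i^\top z_j)\,z_j}{\sum_j \exp(z_i^\top z_j)},\qquad G_\kappa(Z)=Z+\kappa\,\mathrm{Att}(Z).
$$

For matrices $U_k\in\mathbb R^{d\times p}$ with orthonormal columns, let

$$
\mathrm{MSSA}(Z)=\sum_{k=1}^H U_k\,\mathrm{Att}(U_k^\top Z).
$$

The layer $Z+\kappa\,\mathrm{MSSA}(Z)$ is the case $A_k=W_k=U_kU_k^\top$ of (1). Pai et al. (2024) include the factor $\kappa=p/(N\epsilon^2)$ in the definition of MSSA, where $\epsilon$ is a quantization precision. We keep it separate. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

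### 2.2 Inverting a Single Tied Head

**Theorem 1.** *Let $N\ge2$ and $p\ge1$.*

1. *If $0\le\kappa\le1/(2\log N+8)$, then $G_\kappa$ is a diffeomorphism of $\mathbb R^{p\times N}$.*
2. *If $\kappa<0$, then $G_\kappa$ is not injective.*
3. *For each $\eta\in(0,1)$ there is $N_0$, independent of $p$, such that the following holds for $N\ge N_0$. The map $G_\kappa$ is a diffeomorphism for $0\le\kappa\le(1-\eta)/\log N$, and is not injective for any $\kappa\ge(4+\eta)/\log N$.*

Monotonicity, the usual alternative to contraction, does not explain this theorem. Take two tokens $x$ and $x+w$, with $x\perp w$ and $w\neq0$ fixed. The Jacobian of $\mathrm{Att}$ is then a bounded matrix plus a rank-one nilpotent matrix of norm proportional to $|x|$. Its symmetric part is therefore unbounded below.

We instead bound the *negative real eigenvalues* of the Jacobian, uniformly in the input. The proof measures a perturbation $v_i$ together with its radial part $z_i^\top v_i$. In the equation for the radial part, weight tying turns the unbounded factors into log-probabilities of attention weights, whose standard deviation is $O(\log N)$. Appendix B.2 gives the argument.

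### 2.3 Unifying Invertibility and Orthogonality

Pai et al. (2024) assume orthogonal subspaces in their analysis of compression, and remark that near-orthogonality should suffice there. For global invertibility it does not.

**Theorem 2.** *Let $p\ge2$ and $N\ge4$, and let $U_1,\dots,U_H$ be orthonormal bases of distinct subspaces.*

1. *If the subspaces are pairwise orthogonal, every conclusion of Theorem 1 holds for $Z\mapsto Z+\kappa\,\mathrm{MSSA}(Z)$ on $\mathbb R^{d\times N}$.*
2. *Otherwise, this map is not injective for any $\kappa\ne0$.*

The obstruction is a feedback loop. In a single tied head, a token that prefers another token to itself must prefer one of larger norm, so strict preferences cannot form a cycle. With two heads, one token can prefer a second in the first head, while the second prefers the first in the other head. Any overlap between the subspaces closes this loop, and scaling the tokens makes its gain arbitrarily large.

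### 2.4 A Complete Characterization of Invertible Attention

Call the weights *nondegenerate* if every $Q_k$ and $V_k$ has rank $p$ and the $Hp\times Hp$ block matrix $(K_kO_l)_{k,l}$ is invertible. For $Hp\le d$, almost all weights are nondegenerate. In the standard case $Hp=d$, it suffices that the four concatenated projection matrices be invertible.

**Theorem 3.** *Let $p\ge2$ and let the weights be nondegenerate. The following are equivalent.*

**(a)** *For every $N\geq 2$, there are arbitrarily small $\kappa>0$ for which $F_\kappa$ is injective.*

**(b)** *There is $C>0$ such that $F_\kappa$ is a diffeomorphism for every $N\ge2$ and every $0\le\kappa\le1/(C\log N)$.*

**(c)** *After renumbering the heads, there are matrices $U_k,\widetilde O_k\in\mathbb R^{d\times p}$ and scalars $c_k>0$ such that*

$$
A_k=U_kU_k^\top,\qquad W_k=\widetilde O_kU_k^\top,\qquad U_k^\top\widetilde O_k=c_kI,\qquad U_k^\top\widetilde O_l=0\quad(l>k). \tag{2}
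$$

*Under (c), the map $F_\kappa$ is a diffeomorphism whenever $0\le\kappa\max_kc_k\le1/(2\log N+8)$.*

Here the $U_k$ need not have orthonormal columns. The first two identities in (2) say that the layer can be written with $Q_k=K_k=V_k=U_k^\top$. The last two say that each head writes a positive multiple of its output into its own coordinates, and otherwise affects only later heads. Theorems 2 and 3 are proved in Appendix B.3.

## 3 Consequences for White-Box Autoencoders

**The exact decoder.** Suppose the heads are orthogonal and $0\le\kappa\le1/(2\log N+8)$. The choice $\kappa=p/(N\epsilon^2)$ meets this bound for large $N$ at fixed $p$ and $\epsilon$. Then $Z(t)=F_t^{-1}(Y)$ exists for all $t\in[0,\kappa]$. Implicit differentiation gives

$$
\dot Z=-\big(I+t\,D\mathrm{MSSA}(Z)\big)^{-1}\mathrm{MSSA}(Z),\qquad Z(0)=Y.
$$

This equation is nonsingular on $[0,\kappa]$ for every $Y$, and its endpoint is the exact preimage. A single Euler step gives $Y-\kappa\,\mathrm{MSSA}(Y)$, the form of the CRATE-MAE decoder update.

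**The sign of the update.** Under the hypotheses of Theorem 2, the map $Y\mapsto Y-\kappa\,\mathrm{MSSA}(Y)$ is never injective for $\kappa>0$. It is therefore not the inverse of any bijection, even with separately learned subspaces. The same conclusion applies to the sign-reversed encoder update of Hu et al. (2024).

**Restoring invertibility.** For arbitrary subspaces, apply the updates $Z\mapsto Z+\kappa U_k\mathrm{Att}(U_k^\top Z)$ one after another. Their composition agrees with the MSSA layer to first order in $\kappa$. It is a diffeomorphism throughout the range of Theorem 1(1).

**Learned weights.** Let $H,p\ge2$, $Hp\le d$ and $N\ge4$. For almost all weights, $F_\kappa$ is non-injective for all but finitely many $\kappa$. This remains true for tied heads with independent subspaces and a generic output matrix. Both statements follow from Step 1 of the proof of Theorem 3, since $K_1O_2\ne0$ and $K_2O_1\ne0$. For small steps, the collisions also rule out a decoder that is exact almost everywhere (Remark 7).

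## 4 Conclusion

Among nondegenerate attention layers, global invertibility at small steps singles out tied heads with triangular interactions. Within MSSA, it singles out orthogonal subspaces and a positive step. We have not determined the leading constant in Theorem 1(3), nor bounded the conditioning of the inverse. Our results concern the unmasked attention sublayer, without layer normalization or the ISTA block. The negative results are worst-case statements, and the colliding inputs may have large norm.

## Appendix A. Other Related Work

**Other forms of invertibility.** Coupling layers read one group of coordinates and write to another, which makes them invertible at every step size (Kitaev et al., 2020). They have $K_kO_l=0$ for all $k,l$, so Theorem 3 needs some nondegeneracy hypothesis. Ahn et al. (2022) obtain invertible layers from monotone operators. Castin et al. (2024) bound the Lipschitz constant of attention on bounded sets, with bounds that grow with the radius. Nikolaou et al. (2026) prove almost-sure injectivity of language models on discrete prompts, which is compatible with collisions between continuous inputs. Jiang and Haghtalab (2025) study surjectivity of network blocks by topological methods.

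**Ingredients of the proofs.** The covariance form of the attention Jacobian appears in Kim et al. (2021), who also use query–key tying to make distance-based attention Lipschitz. Geshkovski et al. (2023) weight tokens by their softmax normalizers to obtain a gradient-flow structure, and we use the same weights. Alcalde et al. (2024) analyze hardmax attention with positive definite scores. Lemma 5 is an elementary version of a sharper variance bound of Reeb and Wolf (2015). Lemma 9 is a variant of the classical fact that the cyclically monotone linear maps are the symmetric positive semidefinite ones (Rockafellar, 1970).

## Appendix B. Proofs

### B.1 An Overview of Global Inversion

We use two standard facts about a smooth map $f:\mathbb R^m\to\mathbb R^m$.

**(I)** If $f$ is proper and $\det Df$ never vanishes, then $f$ is a diffeomorphism. This is Hadamard's theorem (Gordon, 1972).

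**(II)** If $\det Df$ takes both signs, then $f$ is not injective. Indeed, suppose $f$ is injective, and let $B$ be an open ball containing points of both signs. The connected set $f(B)$ avoids $f(\partial B)$, so the Brouwer degree is constant on it (Deimling, 1985, Chapter 1). At the image of a regular point, that degree equals the sign of the determinant. This is a contradiction.

Write $\|Z\|_{\max}=\max_i|z_i|$. Attention forms convex combinations, so

$$
\|F_\kappa(Z)-Z\|_{\max}\le|\kappa|\sum_k\|W_k\|\,\|Z\|_{\max}.
$$

If $|\kappa|\sum_k\|W_k\|<1$, then $F_\kappa$ is properly homotopic to the identity. It is thus proper, of degree one, and surjective. In particular, this holds for $G_\kappa$ when $|\kappa|<1$.

Below, $\sigma(t)=1/(1+e^{-t})$.

### B.2 Companion to Section 2.2

Put $L=\log N$ and $\Gamma=L/2+\sqrt2$.

**Theorem 4.** *Let $-\lambda<0$ be a real eigenvalue of $D\mathrm{Att}(Z)$, for any $Z\in\mathbb R^{p\times N}$. Let $\rho>0$ satisfy $\rho^2\ge\max(3,1+L)$, and put $\delta=Ne^{-\rho^2/2}$. Then*

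$$
\lambda\le1+\delta\rho^2+\frac{1+5\delta}{2}\Big(\Gamma+\sqrt{\Gamma^2+\rho^2\lambda}\Big). \tag{3}
$$

*Consequently $\lambda<2L+8$. Moreover, $\lambda\le(1+o(1))L$ as $N\to\infty$, uniformly in $p$ and $Z$.*

*Proof.* **Weighted norms.** Define

$$
\pi_i=\sum_je^{z_i^\top z_j},\qquad P_{ij}=\frac{e^{z_i^\top z_j}}{\pi_i},\qquad q_{ij}=-\log P_{ij},\qquad \Delta_{ij}=|z_i-z_j|.
$$

Let $\mathbb E_i$, $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ refer to a random index $j$ with law $P_{i\cdot}$. For arrays indexed by tokens, set $\|x\|^2=\sum_i\pi_i|x_i|^2$. For scalar arrays indexed by pairs, set

$$
\|f\|_2^2=\sum_{i,j}\pi_iP_{ij}f_{ij}^2,\qquad \langle f,g\rangle_*=\sum_i\pi_i\,\mathrm{Cov}_i(f_{ij},g_{ij}).
$$

The second form is positive semidefinite, and its seminorm satisfies $\|f\|_*\le\|f\|_2$. Direct computation gives

$$
S_{ij}:=\sqrt{P_{ij}P_{ji}}=\sqrt{P_{ii}P_{jj}}\,e^{-\Delta_{ij}^2/2},\qquad \pi_iP_{ij}=\pi_jP_{ji}=\sqrt{\pi_i\pi_j}\,S_{ij}. \tag{4}
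$$

By Cauchy–Schwarz, for any arrays $g,x,y$,

$$
\sum_{i,j}\pi_iP_{ij}|g_{ij}|\,|x_i|\,|y_j|\le N\max_{i,j}\big(S_{ij}|g_{ij}|\big)\,\|x\|\,\|y\|. \tag{5}
$$

**The eigenvalue equation.** Differentiating the softmax gives

$$
(D\mathrm{Att}(Z)v)_i=\mathbb E_iv_j+\mathrm{Cov}_i\big(z_j,\ v_i^\top z_j+z_i^\top v_j\big). \tag{6}
$$

Let $v\ne0$ be a real eigenvector for $-\lambda$. Define

$$
\alpha_j=z_j^\top v_j,\qquad \xi_{ij}=v_i^\top z_j,\qquad r_{ij}=(z_i-z_j)^\top v_j\,\mathbf 1\{\Delta_{ij}>\rho\},
$$

and put $f_{ij}=z_i^\top v_j-r_{ij}$ and $\ell=\xi+f$. Write $a=\|\alpha\|$, $b=\|v\|$ and $c=\|\ell\|_*$. Scale $v$ so that

$$
a+\rho b=1.
$$

We have $|f_{ij}|\le|\alpha_j|+\rho|v_j|$ and $\sum_i\pi_iP_{ij}=\pi_j$. Hence $\|f\|_2\le1$ and $\|\xi\|_*\le1+c$. The eigenvalue equation reads

$$
-\lambda v_i=\mathbb E_iv_j+\mathrm{Cov}_i(z_j,\ell_{ij})+\mathrm{Cov}_i(z_j,r_{ij}). \tag{7}
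$$

**Testing against the perturbation.** Multiply (7) by $\pi_iv_i^\top$ and sum over $i$:

$$
-\lambda b^2=\sum_{i,j}e^{z_i^\top z_j}v_i^\top v_j+\langle\xi,\ell\rangle_*+\langle\xi,r\rangle_*.
$$

The first term is nonnegative because the exponential kernel is positive semidefinite. The second equals $c^2-\langle f,\ell\rangle_*$, so it is at least $c^2-c$. For the third, compare $\xi_{ij}$ with $\xi_{ii}$ to get

$$
|\xi_{ij}-\mathbb E_i\xi|\le\Delta_{ij}|v_i|+P_{ii}^{-1/2}\,\mathrm{Var}_i(\xi)^{1/2}.
$$

If $\Delta_{ij}>\rho$, then (4) and $\rho^2\geq3$ give

$$
S_{ij}\Delta_{ij}^2\le\rho^2e^{-\rho^2/2},\qquad S_{ij}P_{ii}^{-1/2}\Delta_{ij}\le\rho e^{-\rho^2/2}.
$$

Two applications of (5) now yield

$$
|\langle\xi,r\rangle_*|\le\delta\big(\rho^2b^2+\rho b\,\|\xi\|_*\big)\le\delta(2+c).
$$

Thus $\lambda b^2+c^2-(1+\delta)c\le2\delta$. Completing the square,

$$
\lambda b^2+\Big(c-\frac{1+\delta}2\Big)^2\le\Big(\frac{1+5\delta}2\Big)^2. \tag{8}
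$$

**Testing against the token.** Multiply (7) by $z_i^\top$. Since $z_i^\top z_j=\log\pi_i-q_{ij}$,

$$
-\lambda\alpha_i=\mathbb E_if-\mathrm{Cov}_i(q,\ell)+\sum_jP_{ij}\,(1+\mathbb E_iq-q_{ij})\,r_{ij}.
$$

As arrays indexed by $i$, the first two terms have norms at most $1$ and $\Gamma c$, the latter by Lemma 5 below.

For the last term, suppose $\Delta_{ij}>\rho$, and put $t=q_{ij}+q_{ji}$. By (4), $S_{ij}=e^{-t/2}$ and $t\ge\Delta_{ij}^2>\rho^2$. The entropy $\mathbb E_iq$ lies in $[0,L]$, so

$$
|1+\mathbb E_iq-q_{ij}|\le\max(1+L,q_{ij})\le t.
$$

The function $t^{3/2}e^{-t/2}$ decreases for $t\geq3$. Therefore

$$
S_{ij}\,|1+\mathbb E_iq-q_{ij}|\,\Delta_{ij}\le t^{3/2}e^{-t/2}\le\rho^3e^{-\rho^2/2}.
$$

By (5) and duality, the last term has norm at most $\delta\rho^3b\le\delta\rho^2$. We obtain

$$
\lambda a\le1+\delta\rho^2+\Gamma c. \tag{9}
$$

**Combining the estimates.** By the normalization and (9),

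$$
\lambda=\lambda a+\lambda\rho b\le1+\delta\rho^2+\Gamma\,\frac{1+\delta}2+\Gamma\Big(c-\frac{1+\delta}2\Big)+(\rho\sqrt\lambda)(\sqrt\lambda\,b).
$$

Apply Cauchy–Schwarz and (8) to the last two terms. This proves (3).

Now take $\rho^2=2(L+4)$, so that $\delta=e^{-4}<0.02$ and $\Gamma\le(L+4)/2$. With $x=\lambda/(L+4)$, inequality (3) gives

$$
x\le0.29+0.55\Big(\tfrac12+\sqrt{\tfrac14+2x}\Big).
$$

This fails at $x=2$, and the right side divided by $x$ is decreasing. Hence $\lambda<2L+8$.

Finally, for large $N$, take $\rho^2=2L+2\log L$, so that $\delta=1/L$. The quantity $x=\lambda/L$ is bounded by the previous estimate. It satisfies $2x\le\frac12+\sqrt{\frac14+2x}+o(1)$, which forces $x\le1+o(1)$. ∎

*Proof of Theorem 1.* For $\kappa>0$, the matrix $DG_\kappa(Z)$ is singular exactly when $-1/\kappa$ is an eigenvalue of $D\mathrm{Att}(Z)$. Theorem 4 and fact (I) therefore give both diffeomorphism statements.

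For non-injectivity, restrict the tokens to a line through the origin. Put $N-1$ of them at coordinate $x$ and one at $x+w$. These configurations form a plane preserved by $G_\kappa$. Let $m=\log(N-1)$, $\theta_0=xw-m$ and $\theta_1=\theta_0+w^2$. Write $\sigma_j=\sigma(\theta_j)$ and $\sigma_j'=\sigma'(\theta_j)$. The restricted map is

$$
g(x,w)=\big(x+\kappa(x+w\sigma_0),\ \ w+\kappa w(\sigma_1-\sigma_0)\big),
$$

with derivative

$$
Dg=I+\kappa\begin{pmatrix}1+w^2\sigma_0'&\sigma_0+xw\sigma_0'\\ w^2(\sigma_1'-\sigma_0')&\sigma_1-\sigma_0+2w^2\sigma_1'+xw(\sigma_1'-\sigma_0')\end{pmatrix}.
$$

At the origin, $\det Dg=1+\kappa$.

**Negative steps.** If $\kappa=-1$, then $g(x,0)=0$ for every $x$. For any other $\kappa<0$, set $x=-w$ and let $w\to\infty$. Then $\sigma_0$ and $\sigma_0'$ decay exponentially, while $\sigma_1=1/N$. So

$$
\det Dg=(1+\kappa)\Big(1+\frac\kappa N+\kappa w^2\,\frac{N-1}{N^2}\Big)+o(1).
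$$

Eventually this has the sign opposite to $1+\kappa$, and fact (II) applies.

**Large positive steps.** Suppose $m>1$. Choose $w^2=\log m$ and $x=m/w$, so that $\theta_0=0$. Put $\gamma=\frac14-\sigma_1'$ and $\mu=\sigma_1-\frac12+2w^2\sigma_1'$. Expanding the determinant gives

$$
\det Dg=(1+\kappa)(1+\kappa\mu-\kappa\gamma m)+\frac{\kappa w^2}4\big(1+\kappa(\mu+2\gamma)\big).
$$

Since $\sigma_1'\le e^{-w^2}=1/m$, we have $\gamma m\ge m/4-1$ and $\mu\le\frac12+\frac2e<\frac54$. Also $\mu+2\gamma<2$. Hence

$$
\det Dg\le(1+\kappa)\Big[1-\kappa\Big(\frac m4-\frac{\log m}2-\frac94\Big)\Big].
$$

For large $N$, this is negative for every $\kappa\ge(4+\eta)/\log N$. Fact (II) completes the proof. ∎

#### B.2.1 Key Auxiliary Lemma

**Lemma 5.** *Let $j$ have a positive probability vector $(P_1,\dots,P_N)$ as its law. Then $q=-\log P_j$ has standard deviation at most $\Gamma$.*

*Proof.* Write $q=\min(q,L)+(q-L)_+$. The first term lies in $[0,L]$, so its standard deviation is at most $L/2$. For $t\geq0$ we have $\Pr(q>L+t)\le Ne^{-L-t}=e^{-t}$. The second term therefore has second moment at most $2$. ∎

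### B.3 Companion to Sections 2.3 and 2.4

An *attention cycle* consists of an integer $n\ge2$, vectors $z_a\in\mathbb R^d$ and heads $k_a$, indexed by $a\in\mathbb Z/n$, such that

$$
z_a^\top A_{k_a}z_{a+1}>z_a^\top A_{k_a}z_b\quad(b\ne a+1),\qquad A_{k_a}W_{k_{a+1}}\ne0. \tag{10}
$$

These conditions survive small perturbations of the $z_a$. Since the $A_k$ below are nonzero, we may assume that each map $b\mapsto z_a^\top A_kz_b$ has a unique maximizer $\tau(a,k)$. Define a linear map on $(\mathbb R^d)^n$ by

$$
(Tx)_a=\sum_kW_k\,x_{\tau(a,k)}. \tag{11}
$$

**Theorem 6.** *Suppose the $A_k$ have common rank $p\ge2$ and pairwise distinct row spaces, and that an attention cycle of length $n$ exists. If $N\ge2n$, $\kappa\ne0$ and $\det(I+\kappa T)\ne0$, then $\det DF_\kappa$ takes both signs. In particular, $F_\kappa$ is not injective.*

The hypotheses exclude only finitely many $\kappa$.

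**Remark 7.** Suppose also that $|\kappa|\sum_k\|W_k\|<1$, so that $F_\kappa$ has degree one. By Sard's theorem, some regular value has a preimage with negative determinant. It then has at least two preimages with positive determinant. Thus disjoint open sets are mapped diffeomorphically onto a common open set, and no decoder is exact almost everywhere.

*Proof of Theorem 6.* We verify the hypotheses of Lemma 8 below. Perturb the $z_a$, without changing $\tau$, so that:

1. the row vectors $z_a^\top A_k$, over all pairs $(a,k)$, are pairwise linearly independent;
2. $z_a^\top A_{k_a}W_{k_{a+1}}$ and $z_{a+1}^\top A_{k_{a+1}}$ are linearly independent for each $a$;
3. $z_a^\top A_{k_a}z_{a+1}\ne0$ for each $a$.

Each condition fails only on a proper algebraic subset. For condition 1 with distinct indices $a$, this follows from $p\ge2$. With equal indices, it follows because the row spaces are distinct and have equal dimension. For condition 2, the vectors depend on different variables, the first is generically nonzero by (10), and the second ranges over a space of dimension $p\geq2$. Condition 3 holds generically because $A_{k_a}\neq0$.

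Let $E_{a+1}$ be the hyperplane $\ker(z_a^\top A_{k_a})$. Choose $(u_a)$ generically in $\prod_aE_a$. Condition 1 ensures that $z_a^\top A_ku_{\tau(a,k)}=0$ exactly when $k=k_a$. Condition 2 ensures that $z_a^\top A_{k_a}W_{k_{a+1}}u_{a+2}\ne0$.

It remains to show that $u_a^\top A_{k_a}u_{a+1}$ is not identically zero on $E_a\times E_{a+1}$. Since $p\ge2$, there is $u\in E_{a+1}$ with $y=A_{k_a}u\ne0$. Note that $z_a^\top y=0$. If $y$ were orthogonal to $E_a$, then $y^\top$ would be a nonzero multiple of $z_{a-1}^\top A_{k_{a-1}}$. This would give $z_{a-1}^\top A_{k_{a-1}}z_a=0$, contradicting condition 3. Lemma 8 now applies. ∎

*Proof of Theorem 2.* If the subspaces are orthogonal, the layer is the direct product of $H$ copies of $G_\kappa$ and the identity on the orthogonal complement. This proves part 1.

For part 2, write $\Pi_k=U_kU_k^\top$ and suppose $\Pi_1\Pi_2\ne0$. Choose $e$ so that every $\Pi_ke$ is nonzero and $\Pi_1e,\Pi_2e$ are linearly independent. Then choose $y$ with

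$$
e^\top\Pi_1y>0>e^\top\Pi_2y,\qquad e^\top\Pi_ky\ne0\ \text{ for all }k.
$$

Set $z_1=Re$ and $z_2=Re+y$. For both values of $a$, we have $z_a^\top\Pi_k(z_2-z_1)=R\,e^\top\Pi_ky+O(1)$. For large $R$, we obtain an attention cycle with $(k_1,k_2)=(1,2)$, and $\tau(1,k)=\tau(2,k)$ for every $k$.

Thus $T$ maps into the diagonal $\{(x,x)\}$, where it acts as $\sum_k\Pi_k$. It follows that

$$
\det(I+\kappa T)=\det\Big(I+\kappa\sum_k\Pi_k\Big).
$$

If this determinant is nonzero, Theorem 6 applies. If it is zero, the layer is already non-injective on inputs whose tokens are all equal, where it acts as $I+\kappa\sum_k\Pi_k$. ∎

*Proof of Theorem 3.* The implication (b) ⇒ (a) is immediate.

**Sufficiency: (c) ⇒ (b).** Under (2), solutions $Z$ of $F_\kappa(Z)=Y$ correspond bijectively to solutions $(X^1,\dots,X^H)$ of

$$
G_{\kappa c_k}(X^k)=U_k^\top Y-\kappa\sum_{l<k}U_k^\top\widetilde O_l\,\mathrm{Att}(X^l),\qquad k=1,\dots,H. \tag{12}
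$$

The correspondence is $X^k=U_k^\top Z$, with inverse $Z=Y-\kappa\sum_l\widetilde O_l\mathrm{Att}(X^l)$. Suppose $0\le\kappa\max_kc_k\le1/(2\log N+8)$. By Theorem 1, the equations (12) can be solved in order, uniquely and smoothly in $Y$. This proves (b) and the stated range.

**Necessity: (a) ⇒ (c).** Nondegeneracy implies that the stacked key matrix has full row rank. The $A_k$ therefore have rank $p$ and distinct row spaces. Moreover, $A_kW_l=Q_k^\top(K_kO_l)V_l$ vanishes exactly when $K_kO_l$ does. By (a) and Theorem 6, there is no attention cycle.

*Step 1: the heads are triangular.* Suppose there are distinct heads $k_1,\dots,k_n$, with $n\ge2$, such that $K_{k_a}O_{k_{a+1}}\ne0$ for all $a\in\mathbb Z/n$. Choose $e$ with $Q_ke\ne0$ for every $k$. By full row rank, there are vectors $y_b$ satisfying

$$
K_{k_a}y_b=\mathbf 1\{b=a+1\}\,Q_{k_a}e\qquad\text{for all }a,b.
$$

Set $z_a=Re+y_a$. For $b\ne a+1$,

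$$
z_a^\top A_{k_a}(z_{a+1}-z_b)=R\,|Q_{k_a}e|^2+O(1).
$$

For large $R$ this gives an attention cycle, a contradiction.

The heads can therefore be ordered so that $K_kO_l=0$ for $l>k$. The matrix $(K_kO_l)$ is now block triangular and invertible, so its diagonal blocks are invertible. In particular, $A_kW_k\ne0$.

*Step 2: queries are tied to keys.* If some $A_k$ were not symmetric positive semidefinite, Lemma 9 below would give an attention cycle with every $k_a$ equal to $k$. Hence $A_k=U_kU_k^\top$ for some $U_k\in\mathbb R^{d\times p}$ of rank $p$.

*Step 3: values are tied to keys.* We claim that $A_kW_k=c_kA_k$ for a scalar $c_k$. Suppose not. A linear map that sends every vector of a subspace to a multiple of itself is scalar on that subspace. So $z^\top A_kW_k$ and $z^\top A_k$ are linearly independent for generic $z$. Fix such a $z$ for which the vectors $z^\top A_l$ are also pairwise independent. A generic $u\in\ker(z^\top A_k)$ then satisfies

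$$
z^\top A_lu\ne0\quad(l\ne k),\qquad z^\top A_kW_ku\ne0,\qquad u^\top A_ku\ne0.
$$

The last condition holds because a positive semidefinite form of rank at least two cannot vanish on a hyperplane. Lemma 8 with $n=1$ contradicts (a), proving the claim.

By Step 1, $c_k\ne0$. The claim gives $U_k^\top W_k=c_kU_k^\top$. Thus the row space of $W_k$ contains that of $U_k^\top$, and the two are equal because $\operatorname{rank}W_k\le p$. Hence $W_k=\widetilde O_kU_k^\top$ with $U_k^\top\widetilde O_k=c_kI$. Step 1 also gives $U_k^\top\widetilde O_l=0$ for $l>k$.

*Step 4: the signs are positive.* We have established (2), and hence (12), with nonzero $c_k$. Suppose some $c_k<0$, and take any $0<\kappa<1/\max_l|c_l|$. By Theorem 1(2), there are $X\ne X'$ with $G_{\kappa c_k}(X)=G_{\kappa c_k}(X')$.

The stacked matrix of the $U_l^\top$ has full row rank. So we may choose $Y$ with $U_k^\top Y=G_{\kappa c_k}(X)$ and $U_l^\top Y=0$ for $l\ne k$. In (12), take $X^l=0$ for $l<k$, and take $X^k$ to be either $X$ or $X'$. Both choices extend to full solutions, because every $G_{\kappa c_l}$ is surjective. Thus $F_\kappa$ is non-injective for all small $\kappa>0$, contradicting (a). ∎

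#### B.3.1 Key Auxiliary Lemmas

The first lemma turns a feedback loop into a change of sign of the Jacobian determinant.

**Lemma 8.** *Let $n\ge1$. For $a\in\mathbb Z/n$, let $z_a,u_a\in\mathbb R^d$ and let $k_a$ be a head. Suppose that, for all $a$ and $k$:*

1. *the map $b\mapsto z_a^\top A_kz_b$ has a unique maximizer $\tau(a,k)$, and $\tau(a,k_a)=a+1$;*
2. *$z_a^\top A_ku_{\tau(a,k)}=0$ if and only if $k=k_a$;*
3. *the numbers $g_a=u_a^\top A_{k_a}u_{a+1}$ and $\omega_a=z_a^\top A_{k_a}W_{k_{a+1}}u_{a+2}$ are nonzero.*

*Define $T$ by (11). If $\kappa\ne0$ and $\det(I+\kappa T)\ne0$, then $\det DF_\kappa$ takes both signs for $N=2n$. If $n\ge2$, the same holds for every $N\ge2n$.*

*Proof.* **The configuration.** First let $N=2n$. Write the tokens as pairs $x_a,\ x_a+w_a$. We use the coordinates $(x,w)$ for inputs and outputs alike, which preserves the determinant. Fix $s>0$ and evaluate the Jacobian at

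$$
x_a=tz_a,\qquad w_a=\varepsilon u_a,\qquad t=s\varepsilon^{-5},
$$

as $\varepsilon\downarrow0$. Implied constants may depend on everything except $\varepsilon$.

In head $k$, the scores of pair $a$ against pair $b$ are $t^2z_a^\top A_kz_b+O(t)$. The attention weights outside pair $\tau(a,k)$ are therefore exponentially small in $t^2$. The Jacobian entries are polynomials in the tokens and attention weights. Restricting each softmax to pair $\tau(a,k)$ consequently changes the determinant by $o(1)$.

Write $b=\tau(a,k)$, $\theta_0=x_a^\top A_kw_b$ and $\theta_1=\theta_0+w_a^\top A_kw_b$. The restricted layer is

$$
x_a^+=x_a+\kappa\sum_kW_k\big(x_b+\sigma(\theta_0)w_b\big),\qquad
w_a^+=w_a+\kappa\sum_k\big(\sigma(\theta_1)-\sigma(\theta_0)\big)W_kw_b.
$$

**The limiting Jacobian.** If $k\ne k_a$, then $|\theta_0|$ has order $\varepsilon^{-4}$ and $\theta_1-\theta_0=O(\varepsilon^2)$. So $\sigma'(\theta_0)$, $\sigma'(\theta_1)$ and $\sigma(\theta_1)-\sigma(\theta_0)$ are exponentially small.

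If $k=k_a$, then $\theta_0=0$ and $\theta_1=\varepsilon^2g_a$. Taylor expansion gives

$$
\sigma(\theta_1)-\sigma(\theta_0)=O(\varepsilon^2),\qquad \sigma'(\theta_1)-\sigma'(\theta_0)=-\frac{g_a^2}{16}\varepsilon^4+O(\varepsilon^8).
$$

For a perturbation $(\dot x,\dot w)$, we have

$$
\dot\theta_0=\varepsilon\,\dot x_a^\top A_ku_b+t\,z_a^\top A_k\dot w_b,\qquad \dot\theta_1-\dot\theta_0=O(\varepsilon)|\dot w|.
$$

The variation of $\sigma(\theta_1)-\sigma(\theta_0)$ equals

$$
\big(\sigma'(\theta_1)-\sigma'(\theta_0)\big)\dot\theta_0+\sigma'(\theta_1)(\dot\theta_1-\dot\theta_0).
$$

Substituting these expressions yields

$$
\frac{\partial(x^+,w^+)}{\partial(x,w)}=\begin{pmatrix}I+\kappa T+O(\varepsilon^2)&O(\varepsilon^{-4})\\ O(\varepsilon^6)&I-\kappa sM+O(\varepsilon^2)\end{pmatrix},
$$

where

$$
(M\dot w)_a=\frac{g_a^2}{16}\,W_{k_a}u_{a+1}\,\big(z_a^\top A_{k_a}\dot w_{a+1}\big).
$$

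Conjugating by $\operatorname{diag}(I,\varepsilon^{-5}I)$ makes both off-diagonal blocks $O(\varepsilon)$.

The map $M$ factors through the $n$ scalars $z_a^\top A_{k_a}\dot w_{a+1}$. Reversing the two factors gives the weighted cyclic shift $(y_a)\mapsto(\omega_ag_{a+1}^2y_{a+1}/16)$ on $\mathbb R^n$. By the identity $\det(I-BC)=\det(I-CB)$,

$$
\lim_{\varepsilon\downarrow0}\det DF_\kappa=\det(I+\kappa T)\Big(1-(\kappa s)^n\prod_a\frac{\omega_ag_a^2}{16}\Big). \tag{13}
$$

**Changing the sign.** Replacing $u_1$ by $-u_1$ preserves the hypotheses, the map $T$ and every $g_a^2$. It changes the sign of exactly one $\omega_a$. For large $s$, the two resulting limits in (13) have opposite signs.

**Additional tokens.** Let $n\ge2$ and $N>2n$. Put the remaining tokens at $t\bar z$, where $\bar z=(1-\eta)z_1+\eta z_2$ and $\eta>0$ is small and fixed. In every head, each of the queries $z_1,\dots,z_n,\bar z$ has a unique best key among the $z_b$. Its score against $\bar z$ is strictly smaller than that maximum.

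After the same restriction of the softmax, no token attends to an additional token. The Jacobian is then block triangular, and each additional token contributes a diagonal block $I+O(\varepsilon^2)$. The limit (13) is unchanged. ∎

**Lemma 9.** *If $A\in\mathbb R^{d\times d}$ is not symmetric positive semidefinite, there are $n\ge2$ and vectors $(z_a)_{a\in\mathbb Z/n}$ such that $z_a^\top Az_{a+1}>z_a^\top Az_b$ whenever $b\ne a+1$.*

*Proof.* It suffices to find a finite set in which each $z$ has a companion $z'$ with $z^\top Az'>z^\top Az$. After a small perturbation, each point has a unique highest-scoring key, different from itself. The map sending a point to that key has a cycle of length at least two, and we keep the points of this cycle.

If $z^\top Az<0$ for some $z$, take the set $\{z,-z\}$. Otherwise $A=S+\Omega$, with $S$ symmetric positive semidefinite and $\Omega\ne0$ antisymmetric. On a plane where $\Omega$ is nonzero, choose a basis $e_1,e_2$ with $e_1^\top Se_2=0$ and $e_1^\top\Omega e_2=1$. Put $s_j=e_j^\top Se_j\geq0$. Replacing the basis by $(re_1,e_2/r)$ for a suitable $r>0$, we may assume $|s_1-s_2|<1$.

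Along the closed curve $z(\phi)=e_1\cos\phi+e_2\sin\phi$,

$$
z(\phi)^\top A\,\frac{dz}{d\phi}=1+(s_2-s_1)\sin\phi\cos\phi\ge\tfrac12.
$$

In a sufficiently fine, equally spaced sample of this curve, each point therefore scores its successor strictly higher than itself. ∎
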